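# Calibrating Human-AI Dependence Is Universally Optimal for Learning to Defer

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *learning to defer* (L2D), a model may hand an instance to a human expert. Wei, Cao and Feng (2024) proposed basing this decision on the joint pattern of human and model errors, and asked which other patterns can be used. We answer this question for linear deferral rules with a margin and any fixed number of classes and experts, assuming that continuous learning with errors is subexponentially hard. We show that one algorithm is optimal, up to quasi-polynomial overhead, under *every* pointwise assumption on the dependence. It calibrates the joint pattern against low-degree polynomials and is told nothing about the assumption. The proof turns any failure of this algorithm into an instance that defeats all efficient algorithms. For polyhedral assumptions, we deduce that quasi-polynomial learning is possible exactly when a generalized deferral principle exists. We also give problems on which an arbitrarily weak dependence lets stochastic gradient descent defer optimally, while methods that see only confidences need time exponential in a power of the problem size.

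## 1. Introduction

An L2D system either predicts a label or defers to an expert, and it pays for the errors of whoever answers (Madras et al., 2018). The Bayes optimal system chooses the party most likely to be correct. Most methods learn this choice by minimizing a consistent surrogate loss (Mozannar & Sontag, 2020; Verma & Nalisnick, 2022; Cao et al., 2023). Recent work develops this approach for several experts (Liu et al., 2026; Montreuil et al., 2026).

Wei et al. (2024) observed that the Bayes decision depends on two events only: the expert alone is correct, or the model alone is correct. From this *dependent Bayes optimality* they derived a deferral principle and the dependent cross-entropy (DCE) loss, with the aim of bypassing confidence estimation. They left open which other patterns are useful.

Consistency cannot settle this question, because it is attainable without using dependence. We therefore ask a computational question. *Which forms of human-AI dependence make optimal deferral efficiently learnable, and must each form be exploited by its own method?*

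Our contributions are as follows.

- We define dependence models, which are arbitrary compact constraints on the conditional law of the error pattern. We associate with each model a moment problem whose dimension is independent of the feature dimension. (Section 3)
- We prove that *pattern calibration* is universally optimal. If any algorithm learns a dependence model in time $T(n)=2^{n^{o(1)}}$, then pattern calibration learns it in time $T(n^{O(1)})^{O(\log^2 n)}$. (Section 4)
- We classify all polyhedral models through deferral principles, and show that other models can have intermediate complexity. (Sections 5.1 and 5.2)
- We separate methods that use dependence from methods that use only confidences. (Section 5.3)

## 2. Preliminaries

This section fixes the notation, reviews the closest results and states the hardness assumption.

### 2.1. Problem Setting

There are $K$ classes and $J$ experts. A feature vector $x$ lies in the unit ball of $\mathbb R^d$. It comes with a label $y$ and indicators $z_j=\mathbb I_{m_j=y}$, where $m_j$ is the prediction of expert $j$. We call $\omega=(y,z_1,\dots,z_J)\in\Omega$ the *pattern*, and write $p(x)\in\Delta(\Omega)$ for its law given $x$.

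An action predicts a label or defers to an expert. Let $\mathcal A$ be the set of available actions, with $N=|\mathcal A|\ge2$. A pretrained classifier can be treated as one more expert. Let $r_a(\omega)\in\{0,1\}$ indicate that action $a$ is correct. The *regret* of a rule $f$ is its excess 0-1-deferral risk:

$$
\mathrm{Reg}(f)=\mathbb E\,\mathrm{reg}_{f(x)}(p(x)),\qquad \mathrm{reg}_a(p)=\max_b\langle r_b,p\rangle-\langle r_a,p\rangle .
$$

Throughout, $K$ and $J$ are fixed, and implicit constants may depend on them. Logarithms are to base 2.

### 2.2. Efficient Learning under Noise

Halfspaces are efficiently learnable under random classification noise (Blum et al., 1998). Optimal learning is cryptographically hard under Massart noise (Diakonikolas et al., 2022) and adversarial noise (Tiegel, 2023). With three classes and no margin, random noise is already hard for statistical query algorithms (Diakonikolas et al., 2025). Mozannar et al. (2023) proved NP-hardness for linear L2D. Each of these results treats one noise model.

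The closest published optimality theorem we know is that of Diakonikolas et al. (2021). It shows that polynomial regression is essentially optimal for agnostic learning, for Gaussian features and among statistical query algorithms. Gopalan et al. (2026) characterize the hardness of a fixed distribution relative to a class of tests. Our theorem allows arbitrary feature distributions and competes with all algorithms.

We use several existing ideas. Our algorithm is multicalibration (Hébert-Johnson et al., 2018) followed by a greedy decision, as in omniprediction (Gopalan et al., 2022). Lemma B.1 uses Newman's (1964) polynomials, as did Klivans and Servedio (2008). Rejection sampling of lattice instances, random periods and polynomial feature maps appear in Diakonikolas et al. (2022). Signed loss weights appear in Natarajan et al. (2013). The main new step is a reduction that accepts an *arbitrary* multivariate moment-matching instance, with no requirement that it match Gaussian moments.

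### 2.3. The Hardness Assumption

In *continuous learning with errors*, $\mathrm{CLWE}_k$, one sees independent pairs $(\xi,\psi)$ with $\xi\sim\mathcal N(0,I_k)$ and must distinguish two cases.

- *Null:* $\psi$ is uniform modulo 1 and independent of $\xi$.
- *Planted:* $\psi=\sqrt k\langle\nu,\xi\rangle+k^{-3}e \bmod 1$, where $e\sim\mathcal N(0,1)$ and the uniformly random unit vector $\nu$ is shared by all samples.

**Assumption 2.1.** There is $c_0\in(0,1)$ such that, for all large $k$, no non-uniform randomized algorithm of time $2^{k^{c_0}}$ solves $\mathrm{CLWE}_k$ with advantage $1/3$.

Bruna et al. (2021) give a polynomial-time quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. As is customary, we suppress the rounding of real numbers to polynomially many bits.

## 3. A Computational Formulation of Dependence

We first explain why existing risks do not reflect dependence, and then introduce our formulation.

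### 3.1. Limitation of the Existing Losses

With one expert, the losses of Mozannar and Sontag (2020), Verma and Nalisnick (2022) and Cao et al. (2023) have the form

$$
A(x,y)+zB(x) \tag{1}
$$

for any fixed scoring function. So does DCE, by the decomposition in Appendix B of Wei et al. (2024). The expectation of (1) depends on $p(x)$ only through the confidences $\mathbb P(Y=y\mid x)$ and $\mathbb P(Z=1\mid x)$. Changing the dependence between $Y$ and $Z$ therefore changes neither these risks nor their gradients.

### 3.2. Dependence Models

**Definition 3.1 (Dependence model).** A *dependence model* is a family $Q=(Q_a)_{a\in\mathcal A}$ of nonempty compact subsets of $\Delta(\Omega)$ with $\mathrm{reg}_a=0$ on $Q_a$. For $\theta\in(0,1]$, a pair $(t,p)\in[-1,1]^{\mathcal A}\times\Delta(\Omega)$ is *$\theta$-admissible* if

$$
t_a>\max_b t_b-\theta\quad\Longrightarrow\quad p\in Q_a .
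$$

A distribution is *$(Q,\theta)$-linear* if there are vectors $v_a$ of norm at most 1 such that $\big((\langle v_a,x\rangle)_a,\,p(x)\big)$ is $\theta$-admissible almost surely.

Thus a linear rule is Bayes optimal, and $Q_a$ lists the laws allowed where it chooses $a$. Two scores may be nearly tied at the top only where the law suits both actions. Subject to this, $p(x)$ is an arbitrary function of $x$, so in general it cannot be estimated.

The sets $Q_a$ may overlap and need not be convex. They can express nested errors, conditional independence, any copula between human and model correctness, bounds on disagreement, and random or Massart label noise.

A *learner for $Q$* receives an integer $n$ and samples from any $(Q,1/n)$-linear distribution with $d\le n$. With probability at least $2/3$, it returns a rule of regret at most $1/n$. The rule need not be linear. The running time $T(n)$ also bounds the time to evaluate the rule. We take $T$ to be nondecreasing, with $T(n)\ge n$.

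### 3.3. Disguised Regret

**Definition 3.2 (Disguise).** A *$(\theta,D)$-disguise* is a random $\theta$-admissible pair $(t,p)$ such that, with $\bar p=\mathbb Ep$,

$$
\big|\mathbb E[t^\beta(p_\omega-\bar p_\omega)]\big|\le\tau:=(\theta/20)^D
$$

for all patterns $\omega$ and all monomials $t^\beta$ of degree at most $D$. Its *value* is $\min_a\mathbb E\,\mathrm{reg}_a(p)$. The *disguised regret* $\gamma_Q(\theta,D)$ is the supremum of these values.

In a disguise, the pattern appears independent of the scores to every low-degree test. The value is what one loses by believing this and choosing a constant action. Note that $\gamma_Q$ does not involve $d$ and is nonincreasing in $D$.

## 4. Pattern Calibration

In this section we show that disguised regret governs both our algorithm and all of its competitors.

### 4.1. Formulation of the Algorithm

The only inputs are the data, $\theta$ and $D$. Partition $\Delta(\Omega)$ into $H\le(5/\tau)^{|\Omega|}$ cells of $\ell_\infty$-diameter at most $\tau/4$. Fix a point $g_I$ in each cell $I$, and put $\zeta=\tau^2/(4Hd^{D/2})$. Start from a constant predictor $g$ with value in $\Delta(\Omega)$.

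1. Using fresh samples, estimate to within $\zeta/4$ the residual
$$
\mathbb E\big[\mathbb I_{g(x)\in I}\,x^\beta\,(p_\omega(x)-g_\omega(x))\big]
$$
for every cell $I$, pattern $\omega$ and monomial of degree at most $D$.
2. If an estimate exceeds $3\zeta/4$ in absolute value, add $\pm(\zeta/2)\mathbb I_{g(x)\in I}x^\beta$ to $g_\omega(x)$, using the sign of that estimate. Project onto $\Delta(\Omega)$ and return to step 1.
3. Otherwise, output the rule that chooses a fixed maximizer of $\langle r_a,g_I\rangle$ whenever $g(x)\in I$.

**Theorem 4.1 (Guarantee of pattern calibration).** *On every $(Q,\theta)$-linear distribution, with probability at least $2/3$, pattern calibration stops in time $(2d/\theta)^{O(D)}$ and has regret at most $\gamma_Q(\theta,D)+(|\Omega|+1)\tau$. Moreover, every $Q$ satisfies*

$$
\gamma_Q(\theta,D)\le Ne^{-\lfloor D/N\rfloor\theta^2/4}+O(10^{-D}).
$$

The proof is in Appendix A. The predictor $g$ need not approach $p$, so the algorithm does not rely on estimating confidences.

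### 4.2. Optimality of the Algorithm

A disguise is only required to fool polynomials in $N$ variables. The next theorem shows that this is enough to defeat every efficient algorithm.

**Theorem 4.2 (Every disguise gives a hard instance).** *There is a constant $C_0$, depending only on $K$ and $J$, such that the following holds for all $k\ge C_0$. Let $Q$ be any dependence model with a learner of time $T$, and suppose that $T_k:=T(k^{C_0})\le2^{k/C_0}$. If*

$$
\gamma_Q(\theta,D)\ge1/k\quad\text{for some }\theta\ge k^{-1/4}\text{ and }D\ge C_0\log k\,\log T_k,
$$

*then a non-uniform algorithm solves $\mathrm{CLWE}_k$ with advantage $1/3$ in time $k^{O(1)}T_k$.*

The proof is in Appendix B, and we outline it here. From $N$ CLWE samples we build a feature vector with a hidden projection $s\in\mathbb R^N$. The reduction sees $s$ modulo 1, blurred in every direction by an amount that grows with $\|s\|$. It uses the disguise to attach a pattern to this blurred value.

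When $s$ is small, the blur is negligible and the disguise is reproduced. When $s$ is large, only low moments survive, so the pattern has law close to $\bar p$. We show that $\bar p$ is always close to a mixture of laws from a single $Q_a$. A quadratic score can therefore assign all large $s$ to $a$, and the resulting distribution obeys $Q$.

Together, the two theorems give our main result.

**Theorem 4.3 (Universal optimality).** *Under Assumption 2.1, there is a constant $C$, independent of $Q$, with the following property. Let $Q$ be any dependence model, and let $T$ be the running time of any learner for $Q$. For large $n$, pattern calibration with $\theta=1/n$ and a suitable $D$ learns $Q$ in time*

$$
T(n^C)^{\,C\log^2n}\qquad\text{whenever }T(n^C)\le2^{n^{c_0}},
$$

*and in time $\exp\big((\log T(n^C))^C\big)$ in all cases.*

*Proof.* Take $C\ge4C_0$ and $k=n^4$. Suppose first that $T(n^C)\le2^{n^{c_0}}$, and put $D=\lceil C_0\log k\log T_k\rceil$. The conclusion of Theorem 4.2 would contradict Assumption 2.1, so $\gamma_Q(1/n,D)<n^{-4}$. Theorem 4.1 then gives regret at most $1/n$ in time $n^{O(D)}=T_k^{O(\log^2n)}$. This also implies the second bound, because $T_k\ge n$.

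Otherwise $\log T(n^C)>n^{c_0}$, and $D=n^3$ suffices by the last claim of Theorem 4.1. ∎

## 5. Deferral Principles

We now use these theorems to determine which patterns help. In this section and its proofs, constants may depend on $Q$.

### 5.1. The Patterns That Can Be Exploited

The principle of Wei et al. (2024) treats each observed pattern as evidence for accepting, evidence for deferring, or neither. We allow real-valued evidence and impose conditions only on its mean.

**Definition 5.1 (Deferral principle).** A *deferral principle* for $Q$ consists of weights $w_{ab}\in\mathbb R^\Omega$, with $w_{aa}=0$, and a constant $\Lambda$. For all $a,b,b'$ and all $p\in Q_b$, they must satisfy

$$
\langle w_{ab},p\rangle\ge\mathrm{reg}_a(p),\qquad|\langle w_{ab'},p\rangle|\le\Lambda\langle w_{ab},p\rangle .
$$

Here $w_{ab}(\omega)$ is the evidence for $b$ against $a$. Taking $b=a$ shows that all evidence against $a$ has mean zero on $Q_a$.

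For example, suppose that on $Q_a$ action $a$ is correct whenever any action is. For $b\ne a$, we may then take $w_{ab}$ to indicate that $a$ is wrong and some action is correct.

Call $Q$ *polyhedral* if the convex hull of each $Q_a$ is a polytope.

**Theorem 5.2 (Completeness of deferral principles).** *If $Q$ has a deferral principle, then pattern calibration learns $Q$ in time $\exp(O(\log^4n))$. If $Q$ is polyhedral and has none, then under Assumption 2.1 every learner for $Q$ needs time $2^{n^{\Omega(1)}}$.*

The proof is in Appendix C.

### 5.2. A Surrogate Loss for Two Actions

When the only choice is to accept (action 0) or defer (action 1), a principle yields the surrogate

$$
L(v;x,\omega)=w_{01}(\omega)\,(1-\langle v,x\rangle)_++w_{10}(\omega)\,(1+\langle v,x\rangle)_+ . \tag{2}
$$

We defer when $\langle v,x\rangle>0$.

**Proposition 5.3.** *Suppose the weights of the principle are bounded in absolute value by $W$. On every $(Q,\theta)$-linear distribution, the risk of (2) is convex in $v$. After $M$ steps, averaged projected stochastic gradient descent has expected regret $O(W/(\theta\sqrt M))$.*

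Polyhedral models with two actions are therefore either learnable by gradient descent or intractable. General models admit no such dichotomy, although Theorem 4.3 still applies to them.

**Proposition 5.4.** *Under Assumption 2.1, some model with two actions has optimal running time $\exp(\exp(\Theta(\sqrt{\log n})))$.*

Both proofs are in Appendix D.

### 5.3. Confidences Are Not Enough

Take $K=2$, $J=1$ and $\mathbb P(Y=1\mid x)=3/4$. Label 2 is never optimal, so we may restrict to accepting label 1 or deferring. Let $\alpha(x)\in[0,1]$ be the expert's confidence. For $\rho\in[0,1]$, define $Q^\rho$ by

$$
\mathbb P(Y=1,Z=1\mid x)=\rho\min\{\alpha(x),\tfrac34\}+(1-\rho)\tfrac34\alpha(x),
$$

with $\alpha\le3/4$ in $Q_0^\rho$ and $\alpha\ge3/4$ in $Q_1^\rho$. Errors are conditionally independent at $\rho=0$ and nested at $\rho=1$. The possible confidences are the same for every $\rho$.

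A *confidence-only method* of time $T$ sees the distribution only through expectations of functions of the form (1). These functions must be bounded by 1 and computable in time $T$. The method must reach regret $1/n$ with probability $3/4$, given any answers accurate to $1/T$. This covers training any network with the losses of Section 3.1 from approximate population gradients. It does not cover methods that exploit the joint values in individual samples.

**Corollary 5.5.** *For every $\rho>0$, gradient descent on (2) reaches expected regret $\epsilon$ under $Q^\rho$ in $O((\rho\theta\epsilon)^{-2})$ steps. Under Assumption 2.1, every learner for $Q^0$ needs time $2^{n^{\Omega(1)}}$, and so does every confidence-only method for any $Q^\rho$.*

The proof is in Appendix D. At $\rho=1$, the two weights in (2) indicate exactly the two events of the dependent Bayes optimality.

## 6. Conclusion

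Human-AI dependence can decide whether optimal deferral is computationally feasible. Up to quasi-polynomial overhead, calibrating the joint error pattern exploits every dependence model as well as any algorithm can. Among polyhedral models, deferral principles describe all tractable cases.

These results require a margin and fixed $K$ and $J$, and the lower bounds are conditional on Assumption 2.1. Pattern calibration is a theoretical algorithm, and we report no experiments. Removing the margin and allowing the number of experts to grow remain open.

## A. Proof of Theorem 4.1

**Running time.** Suppose all estimates are accurate. An update then follows a true residual larger than $\zeta/2$ in absolute value. Projection onto the simplex does not increase the distance to $p(x)$. Hence $\mathbb E\|p(x)-g(x)\|_2^2$ falls by at least $2(\zeta/2)^2-(\zeta/2)^2=\zeta^2/4$.

This potential starts at most at 2, so there are at most $8/\zeta^2$ updates. Each residual is estimated by replacing $p_\omega(x)$ with the observed indicator of $\omega$. By Hoeffding's inequality, $(2d/\theta)^{O(D)}$ samples make all estimates accurate with probability $2/3$. The predictor is evaluated by replaying its updates. At termination, every residual is at most $\zeta$ in absolute value.

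**Regret.** Cells of probability below $\tau/H$ contribute at most $\tau$ in total. Condition on any other cell $I$, and put $t_a=\langle v_a,x\rangle$. As a polynomial in $x$, each $t^\beta$ has coefficients of total absolute value at most $d^{D/2}$. Therefore

$$
\big|\mathbb E[t^\beta(p_\omega-g_\omega)\mid I]\big|\le d^{D/2}\zeta H/\tau=\tau/4 .
$$

The case $\beta=0$ shows that $\bar p=\mathbb E[p\mid I]$ is within $\tau/2$ of every point of $I$ in $\ell_\infty$. Since $|t^\beta|\le1$, the conditional law of $(t,p)$ is a $(\theta,D)$-disguise. The best constant action on this cell thus has regret at most $\gamma_Q(\theta,D)$. Using $g_I$ in place of $\bar p$ costs at most $|\Omega|\tau$.

**The bound on $\gamma_Q$.** Put $M=\lfloor D/N\rfloor$, which we may assume is positive. For each $a$, average $M$ independent signs of mean $t_a$. Let $B_a(t)$ be the probability that $a$ has the largest average, with ties broken in a fixed order.

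The $B_a$ are nonnegative on the cube and sum to 1. They are polynomials of degree at most $D$, with coefficient $\ell_1$-norm at most $2^D$. If $t_a\le\max_bt_b-\theta$, Hoeffding's inequality gives $B_a(t)\le e^{-M\theta^2/4}$. Otherwise $\mathrm{reg}_a(p)=0$. Every disguise therefore satisfies

$$
\begin{aligned}
\mathbb E\max_b\langle r_b,p\rangle&\le\sum_a\mathbb E[B_a(t)\langle r_a,p\rangle]+Ne^{-M\theta^2/4}\\
&\le\max_a\langle r_a,\bar p\rangle+N|\Omega|2^D\tau+Ne^{-M\theta^2/4}.
\end{aligned}
$$

Its value is $\mathbb E\max_b\langle r_b,p\rangle-\max_a\langle r_a,\bar p\rangle$, which proves the claim. ∎

## B. Proof of Theorem 4.2

We first show that the mean of a disguise is compatible with a single action. Put $L=\lceil\log(1/\theta)\rceil$. For an integer $\lambda\ge1$, put $D_\lambda=N(N-1)(L+1)\lambda$.

**Lemma B.1.** *There are polynomials $\Phi$ and $(\Phi_a)_a$ in $t$, of degree at most $D_\lambda$ and coefficient $\ell_1$-norm at most $(10/\theta)^{D_\lambda}$, such that on $[-1,1]^{\mathcal A}$:*

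1. *$\Phi\ge1$ and $\Phi_a\ge0$;*
2. *$\Phi_a\ge2^{1-N}\Phi$ if $t_a=\max_bt_b$;*
3. *$\Phi_a\le9^{-\lambda}\Phi$ if $t_a\le\max_bt_b-\theta$.*

*If $D\ge D_\lambda$, then for every $(\theta,D)$-disguise there are an action $a$ and a law $p^*\in\mathrm{conv}\,Q_a$ with $\|\bar p-p^*\|_1=O(2^{-\lambda})$.*

*Proof.* Let $S(u)=\prod_{i=0}^L(1+2^iu)^{2\lambda}$. For $u\ge0$, we have $S(u)\ge1$ and $S(u)\ge S(-u)\ge0$. If $u\in[\theta,2]$, some $2^iu$ lies in $[1,2]$, and so $S(-u)\le9^{-\lambda}S(u)$. Define

$$
\Phi=\prod_{\{b,b'\}}\big(S(t_b-t_{b'})+S(t_{b'}-t_b)\big),\qquad
\Phi_a=\Phi\prod_{b\ne a}\frac{S(t_a-t_b)}{S(t_a-t_b)+S(t_b-t_a)},
$$

where the first product is over pairs of distinct actions. The denominators cancel, and properties 1–3 follow. Each linear factor has coefficient norm at most $5/\theta$, which gives the norm bound.

For a disguise with $D\ge D_\lambda$, the choice of $\tau$ gives

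$$
\big|\mathbb E[\Phi_a(t)(p_\omega-\bar p_\omega)]\big|\le2^{-D}. \tag{3}
$$

Choose $a$ to maximize $\mathbb E\Phi_a$. By property 2, $\mathbb E\Phi_a\ge2^{1-N}\mathbb E\Phi/N=\Omega(1)$. The law $\mathbb E[\Phi_ap]/\mathbb E\Phi_a$ is then within $O(2^{-D})$ of $\bar p$, by (3). By property 3, it is a mixture that puts weight $1-O(9^{-\lambda})$ on $Q_a$. ∎

We now prove the theorem. Exponents written $O(1)$ in Steps 1–5 do not depend on $C_0$, which is chosen last.

By monotonicity, take $D=\lceil C_0\log k\log T_k\rceil\le k^2$. Put $\lambda=\lceil3\log T_k\rceil$, so that $D\ge D_\lambda$ when $C_0$ is large. Choose a disguise of value at least $1/(2k)$. Only $k^{O(1)}$ expectations enter its definition and value. By Carathéodory's theorem, we may assume it has $k^{O(1)}$ atoms $(t_i,p_i)$, with probabilities $\pi_i$.

Take $a$ and $p^*$ from Lemma B.1. The atoms and $a$ are the advice of our algorithm. Set

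$$
h=k^{-2},\qquad\eta=k^{-7/3}.
$$

**Step 1: a blur that grows with the hidden projection.** Stack $N$ CLWE samples into $\Xi\in\mathbb R^{N\times k}$ and $\psi\in[-1/2,1/2)^N$, with rows indexed by actions. Let the rows of $U$ be a uniformly random orthonormal basis of the row space of $\Xi$, and write $\Xi=\sqrt k\,RU$.

By rotational invariance, $U$ is uniform and independent of $R$. The matrix $kRR^\top$ is Wishart, and the law of $R$ is invariant under right multiplication by orthogonal matrices. Hence $R$ has density proportional to

$$
\chi(R)=|\det R|^{k-N}e^{-k\|R\|_F^2/2}.
$$

Applying $ue^{-u^2/2}\le e^{-1/2}$ to the singular values gives $\chi(R)\le\chi(I)e^{N^2/2-N\|R\|_F^2/2}$. Thus $\int\chi=O(\chi(I))$. A second-order expansion of $\log\chi$ gives $\chi(R)=\Omega(\chi(I))$ when $\|R-I\|_F\le k^{-1/2}$. The normalized density is therefore $\Omega(1)$ on this ball.

Rejection sampling on $R$, with acceptance probability $k^{-O(1)}$, now makes $R=I+G/k$. Here $G$ is a standard Gaussian matrix conditioned on $\|G\|_F\le\sqrt k$. Dropping the conditioning costs $e^{-\Omega(k)}$ in total variation.

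In the planted case, put $s=kU\nu$. Then $\psi$ equals $Rs$ plus the CLWE noise, modulo 1. Up to the error just mentioned, its law given $U$ is that of

$$
\psi=s+\sigma e\bmod1,\qquad e\sim\mathcal N(0,I_N),\qquad\sigma^2=\|s\|^2/k^2+k^{-6}. \tag{4}
$$

In the null case, $\psi$ is uniform and independent of $U$.

**Step 2: generating an example.** Draw $i\sim\pi$, and keep the trial only if $\|\psi-ht_i\|_\infty\le\eta$. Draw $\omega\sim p_i$ and an independent uniform tag $j\in\{1,\dots,2^k\}$. Output $(x,\omega)$, where

$$
x=(U,\;U^\top U,\;j2^{-k})/\sqrt{2N+1}.
$$

This vector has norm at most 1 and dimension $O(k^2)$. In the null case, a trial is kept with probability $(2\eta)^N$. The pattern then has law $\bar p$ and is independent of $x$.

Steps 3–6 concern the planted case, with any fixed $\nu$.

**Step 3: large $s$.** Suppose $\|s\|\ge1/5$, so that $\sigma\ge1/(5k)\ge h$. Under (4), the probability of keeping an atom at $t$ is a product $F_s(t)=\prod_bF_{s,b}(t_b)$. The Fourier series of the wrapped Gaussian gives

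$$
F_{s,b}(u)=\sum_{l\in\mathbb Z}c_l\,e^{2\pi\mathrm ilhu},\qquad|c_l|\le2\eta\,e^{-2\pi^2\sigma^2l^2}.
$$

Let $f_m$ be the Taylor coefficients of $F_{s,b}$ at zero. Using $4\pi|l|h\le\pi^2\sigma^2l^2+4$, we obtain

$$
\sum_m2^m|f_m|\le2\eta\sum_le^{4\pi|l|h-2\pi^2\sigma^2l^2}\le2e^4\eta(1+1/\sigma)\le1 .
$$

The Taylor coefficients of $F_s$ thus satisfy $\sum_\beta2^{|\beta|}|f_\beta|\le1$. Splitting the series at degree $D$ gives

$$
\Big\|\sum_i\pi_iF_s(t_i)(p_i-p^*)\Big\|_1\le|\Omega|(\tau+2^{-D})+\|\bar p-p^*\|_1=O(2^{-\lambda}). \tag{5}
$$

**Step 4: small $s$.** Suppose $\|s\|<1/5$ and $\|e\|\le\sqrt k$. The second condition fails with probability $e^{-\Omega(k)}$. We have $\|\sigma e\|\le\|s\|/\sqrt k+k^{-5/2}$, so no reduction modulo 1 occurs in (4). If atom $i$ is kept, then $\|\psi\|\le2\sqrt Nh$. It follows that

$$
\|s\|\le3\sqrt Nh,\qquad\|\sigma e\|\le\eta/2,\qquad\|s/h-t_i\|_\infty\le2k^{-1/3}. \tag{6}
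$$

Conversely, atom $i$ is kept whenever $\|s-ht_i\|_\infty\le\eta/2$ and $\|e\|\le\sqrt k$. The vector $U\nu$ has density proportional to $(1-\|u\|^2)^{(k-N-2)/2}$ on the unit ball of $\mathbb R^N$. This density is $\Omega(1)$ for $\|u\|\le1/k$. The event just described therefore has probability $\Omega((\eta/k)^N)$, uniformly in $i$.

**Step 5: an ideal distribution.** For the analysis, modify the trial based on (4) in two ways, and record the law $p$ from which $\omega$ is drawn.

- If $\|s\|<1/5$, also discard the trial when $\|e\|>\sqrt k$. For a kept trial, put $p=p_i$.
- If $\|s\|\ge1/5$ and the trial is kept, draw $p$ from a fixed finitely supported distribution on $Q_a$ with mean $p^*$.

By Step 4, trials are kept with probability $k^{-O(1)}$. Since $\sum_i\pi_i\,\mathrm{reg}_a(p_i)\ge1/(2k)$, that step also gives a constant $c_1\ge6$ such that the kept trials satisfy

$$
\Gamma:=\mathbb E\,\mathrm{reg}_a(p)\ge4k^{-c_1}.
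$$

By (5), the actual and ideal laws of $(x,\omega)$ are at total variation distance at most

$$
k^{O(1)}\big(2^{-\lambda}+e^{-\Omega(k)}\big). \tag{7}
$$

Define the scores

$$
S_b=k^2s_b+\mathbb I_{b=a}\,k^3\|s\|^2 .
$$

These are linear in $x$ with coefficient norm $O(k^5)$, because $\|s\|^2=k^2\langle\nu\nu^\top,U^\top U\rangle$.

For large $s$, we have $S_a\ge S_b+1$ for all $b\ne a$, and $p\in Q_a$. For small $s$, (6) gives $\|S-t_i\|_\infty\le2k^{-1/3}+9N/k\le\theta/4$. In both cases, $S_b>\max_{b'}S_{b'}-\theta/2$ implies $p\in Q_b$. After dividing the scores by a common factor $O(k^5)$, the pair $(S,p)$ is therefore $k^{-6}$-admissible.

**Step 6: making $p$ a function of $x$.** This step is needed because the $Q_b$ need not be convex. Give each tag $j$ an independent uniform seed in $[0,1]$. At the feature vector determined by $(U,j)$, use that seed to select $p$ from its finitely supported conditional law given $U$.

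For every choice of seeds, this defines a $(Q,k^{-6})$-linear distribution. The regret of the constant action $a$ under it has mean $\Gamma$ and variance at most $2^{-k}$ over the seeds. It is thus at least $3k^{-c_1}$ with probability $1-o(1)$. Averaged over the seeds, examples with distinct tags have the same joint law as ideal examples with those tags.

**Step 7: the distinguisher.** Run the learner with $n=k^{C_0}$ on examples from Step 2, and call its output $f$. If the learner or an evaluation of $f$ exceeds the time limit, use action $a$. On $k^{2c_1+1}$ fresh examples, compute the average of $r_{f(x)}(\omega)-r_a(\omega)$. Answer "planted" if it is at least $k^{-c_1}$.

For large $C_0$, at most $2T_k$ examples are used. Recall that $2^{-\lambda}\le T_k^{-3}$ and $k^{C_0}\le T_k\le2^{k/C_0}$. Hence the total error from (7) and the probability of a repeated tag are both $o(1)$.

In the planted case, we may therefore analyze the distribution of Step 6. With probability $2/3-o(1)$, the expected gain of $f$ over $a$ is at least $3k^{-c_1}-1/n\ge2k^{-c_1}$.

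In the null case, the expected gain of any rule is at most $\mathrm{reg}_a(\bar p)\le\|\bar p-p^*\|_1\le k^{-c_1}/2$.

By Hoeffding's inequality, the advantage is at least $2/3-o(1)$. The expected running time is $k^{O(1)}T_k$. Truncating at a constant multiple of this bound leaves advantage at least $1/3$. ∎

## C. Proof of Theorem 5.2

**A principle suffices.** Let $\theta=1/n$ and $D=D_\lambda$. Take any disguise, and let $a$ be given by Lemma B.1. Since $w_{ab}$ vanishes on $\mathrm{conv}\,Q_a$, we have $|\langle w_{ab},\bar p\rangle|=O(2^{-\lambda})$ for all $b$.

Choose a constant $\lambda_0$ with $N\Lambda9^{-\lambda_0}\le2^{-N}$, and suppose $\lambda\ge\lambda_0$. Let $\Phi^0$ and $\Phi_b^0$ be the polynomials of Lemma B.1 for $\lambda_0$.

Fix an admissible pair $(t,p)$, and let $b^*$ have the top score. If $t_b>t_{b^*}-\theta$, then $p\in Q_b$ and $\langle w_{ab},p\rangle\ge0$. For every other $b$,

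$$
\Phi_b^0\langle w_{ab},p\rangle\ge-9^{-\lambda_0}\Lambda\,\Phi^0\langle w_{ab^*},p\rangle .
$$

Summing over $b$ gives

$$
\sum_b\Phi_b^0(t)\langle w_{ab},p\rangle\ge(2^{1-N}-2^{-N})\,\Phi^0\langle w_{ab^*},p\rangle\ge2^{-N}\mathrm{reg}_a(p).
$$

Take expectations, and use (3) to replace $p$ by $\bar p$ on the left. This yields

$$
\mathbb E\,\mathrm{reg}_a(p)=O\big((10n)^{D_{\lambda_0}}2^{-\lambda}\big)=2^{O(\log^2n)-\lambda}.
$$

Thus $\lambda=O(\log^2n)$, and hence $D=O(\log^3n)$, makes $\gamma_Q(1/n,D)\le1/(2n)$. Theorem 4.1 gives the running time.

**Without a principle, there is a chain.** Now let $Q$ be polyhedral. For $p\in\mathrm{conv}\,Q_b$, define the subspace

$$
W_b(p)=\{w:\ p\pm\epsilon w\in\mathrm{cone}\,Q_b\text{ for some }\epsilon>0\},
$$

where $\mathrm{cone}$ denotes the convex cone. A *chain* for $a$ is a sequence of laws $p_j\in\mathrm{conv}\,Q_{b_j}$, for $0\le j\le\ell$, with $b_0=a$ and $\mathrm{reg}_a(p_\ell)>0$. Writing $V_j=\sum_{i\le j}W_{b_i}(p_i)$, we also require $p_j\in V_{j-1}$ for $j\ge1$.

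Fix $a$. Choose $p_0$ in the relative interior of $\mathrm{conv}\,Q_a$, and put $V=W_a(p_0)=\mathrm{span}\,Q_a$. While some $b$ and some $p\in V\cap\mathrm{conv}\,Q_b$ have $W_b(p)\not\subseteq V$, append $p$ to the sequence and add $W_b(p)$ to $V$. This stops after at most $|\Omega|$ steps. If some $p\in V\cap\mathrm{conv}\,Q_b$ then has $\mathrm{reg}_a(p)>0$, appending it gives a chain.

Suppose there is no such $p$. Consider the vertices of $\mathrm{conv}\,Q_b$ that lie outside $V$. Their convex hull misses $V$. Indeed, if a mixture $p$ of them lay in $V$, each vertex with positive weight would belong to $W_b(p)\subseteq V$.

By separation, some $w_{ab}\perp V$ is positive on all these vertices. If there are none, as when $b=a$, take $w_{ab}=0$. After scaling $w_{ab}$ and choosing $\Lambda$ large, both inequalities of Definition 5.1 hold at the vertices outside $V$. At vertices inside $V$, all their terms vanish. By convexity, they hold on $Q_b$. So if $Q$ has no principle, some action $a$ has a chain.

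**A chain gives disguises.** Given $D\ge2$, put $M=\ell D+3$ and $h_j=M^{-2-3j}$. For $j<\ell$, level $j$ consists of the nodes $s_{ji}=h_ji^2$, with $1\le i\le M$. Level $\ell$ is the single node 0. All levels after $j$ lie in $[0,h_j/M]$. On $[0,h_j]$, the Lagrange basis polynomials of level $j$ satisfy

$$
|L_{ji}(s)|\le|L_{ji}(0)|=\frac{2(M!)^2}{(M-i)!\,(M+i)!}\le2 .
$$

We construct $\mathbb R^\Omega$-valued measures $\mu_j$, for $j=\ell,\dots,0$, with three properties.

1. The measure $\mu_j$ is supported on levels $j,\dots,\ell$, and its atoms on level $i$ lie in $\mathrm{cone}\,Q_{b_i}$.
2. Its total mass is $O(M)$, and its atom at 0 is a multiple of $p_\ell$ with mass $M^{-O(1)}$.
3. For each polynomial $P$ of degree below $M$, the vector $\int P\,d\mu_j$ lies in $V_{j-1}+\mathbb Rp_j$, where $V_{-1}=\{0\}$.

Start with $\mu_\ell=p_\ell\delta_0$. Given $\mu_{j+1}$, each vector $u_i=\int L_{ji}\,d\mu_{j+1}$ lies in $V_j$ and has norm $O(M)$. Use a fixed linear splitting to write $u_i=u_i'+w_i$, with $u_i'\in V_{j-1}$ and $w_i\in W_{b_j}(p_j)$.

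For $\epsilon=c/M$ with a small constant $c>0$, every $p_j-\epsilon w_i$ lies in $\mathrm{cone}\,Q_{b_j}$. Define

$$
\mu_j=\epsilon\mu_{j+1}+\sum_i(p_j-\epsilon w_i)\,\delta_{s_{ji}} .
$$

Lagrange interpolation gives $\int P\,d\mu_j=\sum_iP(s_{ji})(p_j+\epsilon u_i')$. All three properties follow.

Normalize $\mu_0$ to a joint law of a node $s$ and a pattern. On level $j$, split the conditional law of the pattern into a mixture of laws $p\in Q_{b_j}$. By property 3, $\mathbb E[P(s)p]$ is a multiple of $p_0$. Summing coordinates identifies the multiple as $\mathbb EP(s)$. Hence $\bar p=p_0$, and $\mathbb E[P(s)(p-\bar p)]=0$ whenever $\deg P<M$.

It remains to define the scores. Let $E_b$ be the set of $j<\ell$ for which exactly one of $b_j$ and $b_{j+1}$ equals $b$. Put

$$
t_b=\pm\prod_{j\in E_b}(s-h_j/2),
$$

with the plus sign only for $b=a$. On level $j$, the score $t_{b_j}$ is positive and all others are negative. All scores have absolute value between $M^{-O(1)}$ and 1. Each $t^\beta$ with $|\beta|\le D$ has degree below $M$ in $s$.

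We have built a disguise whose moment conditions hold exactly. Since $a$ is optimal for $\bar p$, its value is $\mathbb E\,\mathrm{reg}_a(p)\ge M^{-O(1)}$. Thus $\gamma_Q(D^{-c_2},D)\ge D^{-c_2}$ for a constant $c_2$.

Apply Theorem 4.2 with $D=\lfloor k^{1/(4c_2)}\rfloor$. Under Assumption 2.1, for all large $k$,

$$
T(k^{C_0})\ge\min\big\{2^{k/C_0},\ 2^{D/(C_0\log k)},\ 2^{k^{c_0}}k^{-O(1)}\big\}=2^{k^{\Omega(1)}} .\qquad∎
$$

## D. Proofs for Two Actions

**Proof of Proposition 5.3.** Given $x$, the two coefficients in (2) have means at least $\mathrm{reg}_0(p(x))\ge0$ and $\mathrm{reg}_1(p(x))\ge0$. The risk is therefore convex, and it bounds the regret from above.

Let $v^*=(v_1-v_0)/\theta$. If $\langle v^*,x\rangle<1$, then $p(x)\in Q_0$ and the first coefficient has mean zero. The second term is symmetric, so $v^*$ has risk zero.

Subgradients of the hinges give unbiased estimates of a subgradient of the risk, with norm at most $2W$. The standard bound for projected stochastic gradient descent on the ball of radius $2/\theta$ gives the claim. ∎

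**Proof of Proposition 5.4.** Let $\mathsf B,\mathsf M,\mathsf H,\mathsf N$ be the patterns in which both, only the model, only the human, or neither is correct. Put $\phi(\epsilon)=\exp(-\exp\sqrt{\log(1/\epsilon)})$ and $\phi(0)=0$. Define

$$
Q_0=\{p_{\mathsf B}=0,\ p_{\mathsf H}\le p_{\mathsf M}\},\qquad Q_1=\{p_{\mathsf M}=0,\ p_{\mathsf B}\ge\phi(p_{\mathsf H})\}.
$$

Use (2) with $w_{01}=\mathbb I_{\mathsf B}$ and $w_{10}=\mathbb I_{\mathsf M}$. As above, the risk is convex and vanishes at $v^*$. On $Q_0\cup Q_1$ we have $\mathrm{reg}_1\le p_{\mathsf M}$ and $\mathrm{reg}_0\le\epsilon+p_{\mathsf B}/\phi(\epsilon)$. Taking $\epsilon=1/(2n)$ gives a learner of time polynomial in $n/\phi(1/(2n))$. This is the upper bound.

For the lower bound, put $\epsilon=k^{-1/2}$ and $D=\lfloor\sqrt{\log(1/\phi(\epsilon))}\rfloor$. The law $p_1$ with masses $\epsilon$ on $\mathsf H$ and $1-\epsilon$ on $\mathsf N$ lies in $\mathrm{span}\,Q_0$. Run the construction of Appendix C with $\ell=1$, this $p_1$, and a fixed $p_0$ in the relative interior of $Q_0$. Its constants do not depend on $\epsilon$.

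Then move mass $\phi(\epsilon)$ in $p_1$ from $\mathsf N$ to $\mathsf B$, which places $p_1$ in $Q_1$. Each moment changes by at most $2\phi(\epsilon)\le(\theta/20)^D$, where $\theta=D^{-O(1)}\ge k^{-1/4}$. The result is a disguise of value $\epsilon D^{-O(1)}\ge1/k$. Theorem 4.2 and Assumption 2.1 give $\log T(k^{C_0})\ge D/(C_0\log k)=\exp(\Omega(\sqrt{\log k}))$. ∎

**Proof of Corollary 5.5.** For $\rho>0$, put

$$
w_{01}=\frac z\rho\Big(\rho+\tfrac34(1-\rho)-\mathbb I_{y=1}\Big),\qquad w_{10}=w_{01}-z+\mathbb I_{y=1}.
$$

Their conditional means are $(\alpha-3/4)_+$ and $(3/4-\alpha)_+$. They form a deferral principle with $W=O(1/\rho)$, so Proposition 5.3 applies.

For $\rho=0$, the law of the pattern is affine in $\alpha$, so $Q^0$ consists of two collinear segments. A weight that vanishes on $Q_0^0$ also vanishes on $Q_1^0$, where $\mathrm{reg}_0$ reaches $1/4$. No principle exists, and Theorem 5.2 applies.

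Finally, each $(Q^0,\theta)$-linear distribution has a $(Q^\rho,\theta)$-linear counterpart with the same features and the same $\alpha(x)$. The two agree on the regret of every rule and on the expectation of every function of the form (1). The queries of a confidence-only method for $Q^\rho$ can therefore be answered, with probability $0.99$, from $T^{O(1)}$ samples of the first distribution. This gives a learner for $Q^0$ of time $T^{O(1)}$, so $T\ge2^{n^{\Omega(1)}}$. ∎
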